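# The Standard Error and the Limit Laws of the Permutation Importance Measure under Feature Subsampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence intervals for the Random Forest Permutation Importance Measure (RFPIM) assume that it is asymptotically normal at rate $\sqrt n$. The available Central Limit Theorem needs an out-of-bag sample that is a vanishing fraction of the data. We study greedy CART trees of depth $\kappa\log_2 n$ with subsamples proportional to $n$ and $m_{try}\le p/3$.

For almost every model in a class of sparse, smooth additive models, the bias and the standard deviation of the importance of one tree are both $n^{-\beta+o(1)}$, with an explicit $\beta<0.3$. Different trees are asymptotically uncorrelated. Hence the RFPIM has no normal limit for a fixed number $M$ of trees. If $M$ grows at most like a small power of $n$, it is asymptotically normal at rate $n^{\beta+o(1)}\sqrt M$, and the tree-wise standard error of Breiman and Cutler is asymptotically exact. The subsampling and jackknife intervals of Ishwaran and Lu have asymptotic coverage zero. More trees do not always restore normality: with two equally strong features, the limit law can be uniform or U-shaped.

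## 1. Introduction

Random Forests [4] are a standard tool for regression, and much of their theory concerns predictions. Consistency in additive models was shown in [21], and asymptotic normality for small subsamples in [17, 18, 23].

In applications, forests are also used to rank features. The Random Forest Permutation Importance Measure (RFPIM) permutes one feature in the out-of-bag (OOB) sample of each tree and averages the resulting increases in error. Its theoretical counterpart $I(j)$ was studied in [10], and consistency results are given in [2, 20].

There are two competing standard errors. Breiman and Cutler [5] observed that the importances of different trees are only weakly correlated and treated them as independent. This was criticized in [22], since the resulting standard error vanishes as trees are added. Ishwaran and Lu [12] instead assume asymptotic normality at rate $\sqrt n$ and estimate the variance by subsampling.

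Föge, Schmid, Ditzhaus and Pauly [9] set out to justify the intervals of [12] and proved the first Central Limit Theorem for the RFPIM, for trees of logarithmic depth. They require the number of trees times the OOB size to be $o(n)$, so that the noise of the small OOB samples hides the errors of the trees. They bound these errors by a result of [15] on trees that examine all features. As they note, the usual subsample size $0.632\,n$ is excluded. Whether the RFPIM is normal in that case, and whether the intervals are valid, remained open.

We address both questions for greedy, non-honest CART trees of logarithmic depth with feature subsampling. The candidate features drawn near the root change the bias of a tree by a constant factor, however deep the tree is. This effect is much larger than $n^{-1/2}$, and in almost every model of our class it also dominates the effect of the data. We determine its order, derive a Central Limit Theorem with deterministic centering, and show that the intervals of [12] fail.

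It is known empirically that importance needs more trees than prediction [19]. Lopes, Wu and Lee [14] estimate the Monte Carlo error for a fixed data set. Our results give its order in $n$ and compare it with the sampling error. Mei, Fan, Leng and Lv [16] describe population CART with midpoint cuts as an allocation process. We use this view, but have to control empirical cuts and nonlinear components. Coupling sorted load vectors is a device from balanced allocations [1], and uniform concentration over rectangles is used as in [15, 24]. Our moment bound is modeled on those for multiplicative cascades [13].

Section 2 gives the framework, and Section 3 links the RFPIM to feature subsampling. The results are in Section 4. Section 5 evaluates the exponents, and Section 6 discusses the scope. The Appendix contains the proofs.

## 2. Mathematical framework

Let $\mathcal D_n$ consist of $n$ independent copies of $(\mathbf X,Y)$, where

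$$Y=\widetilde m(\mathbf X)+\varepsilon,\qquad \widetilde m(\mathbf x)=\sum_{l=1}^s m_l(x^{(l)}).\tag{1}$$

Here $\mathbf X$ is uniform on $[0,1]^p$, and $\varepsilon$ is independent of $\mathbf X$ with mean zero and variance $\sigma^2>0$. The model does not depend on $n$. Features $1,\dots,s$ are *informative*. The others are *noise features*, for which we put $m_l=0$. We fix $j\le s$. Its theoretical importance is $I(j)=2\operatorname{Var}(m_j(X^{(j)}))$.

### 2.1 Random Forest Permutation Importance

Each of $M=M_n$ trees is grown on $a_n$ observations drawn without replacement. Let $\widehat P$ be their empirical measure. A rectangle $A$ has volume $|A|$, sides $J_1(A),\dots,J_p(A)$, true mean response $\mu_A$ and subsample mean response $\widehat\mu_A$ (zero if $A$ is empty).

The cut $(l,u)$ divides $J_l(A)$ at relative position $u\in(0,1)$ and produces cells $A_L,A_R$. Its CART criterion is

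$$\widehat\Delta(A,l,u)=\frac{\widehat P(A_L)\widehat P(A_R)}{\widehat P(A)}\,(\widehat\mu_{A_R}-\widehat\mu_{A_L})^2.\tag{2}$$

At each node, $m_{try}$ *candidate* features are drawn uniformly and independently of everything else. The cell is cut at a maximizer of (2) along a candidate, selected by any fixed rule. If the maximum is zero, the cell passes unchanged to the next level. After $d$ levels, the tree $\widehat m_t$ predicts $\widehat\mu_A$ on each leaf $A$.

Let $O_t$ be the OOB index set of tree $t$. Let $\mathbf X_i^{\pi_{j,t}}$ result from permuting feature $j$ within $O_t$, by a uniform permutation or a uniform derangement. Put

$$I_t=\frac1{n-a_n}\sum_{i\in O_t}\Big\{\big(Y_i-\widehat m_t(\mathbf X_i^{\pi_{j,t}})\big)^2-\big(Y_i-\widehat m_t(\mathbf X_i)\big)^2\Big\},$$

$$I^{OOB}_{n,M}(j)=\frac1M\sum_{t=1}^M I_t,\qquad S_n^2=\frac1M\sum_{t=1}^M\big(I_t-I^{OOB}_{n,M}(j)\big)^2 .$$

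The standard error of [5] is $S_n/\sqrt M$. Given $\mathcal D_n$, the $I_t$ are i.i.d. Their conditional mean $I^{OOB}_{n,\infty}(j)$ is the RFPIM of the infinite forest.

## 3. Feature subsampling and permutation importance

Let $g=m_j-\mathbb E[m_j(X^{(j)})]$, and let $\mathbf X'$ be $\mathbf X$ with coordinate $j$ redrawn. Since $(\mathbf X,\mathbf X')$ is exchangeable, every bounded $f$ satisfies

$$\mathbb E[(Y-f(\mathbf X'))^2]-\mathbb E[(Y-f(\mathbf X))^2]=2\,\mathbb E[g(X^{(j)})f(\mathbf X)].\tag{3}$$

For an interval $J$, let $\mu_l(J)$ and $V_l(J)$ be the mean and variance of $m_l$ on $J$. Write $V_l(A)=V_l(J_l(A))$. If $f$ equals $\mu_A$ on each leaf $A$ of a tree, then (3) equals $I(j)-B$, where

$$B=B^{(j)}=2\sum_{\text{leaves }A}|A|\,V_j(A).\tag{4}$$

We call $B$ the *deficit* of the tree.

The theoretical version of (2) is $|A|\,G_l(J_l(A),u)$, where

$$G_l(J,u)=u(1-u)\big(\mu_l(J_R)-\mu_l(J_L)\big)^2,\qquad G_l(J)=\max_uG_l(J,u).$$

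Let $u_l(J)$ be the maximizer. The *theoretical intervals* of feature $l$ are those obtained from $[0,1]$ by repeatedly cutting at $u_l$.

**Definition 3.1 (Theoretical path).** Start with $J_1(0)=\dots=J_s(0)=[0,1]$ and draw a candidate set in each step. If it contains no informative feature, nothing changes. Otherwise take the candidate $l$ with the largest $G_l(J_l)$, using the smallest index in a tie. Cut $J_l$ at $u_l(J_l)$. Keep the left part with probability $u_l(J_l)$ and the right part otherwise. The *theoretical deficit* after $r$ steps is $b(r)=2\,\mathbb E[V_j(J_j(r))]$.

Let $q_r=\binom{p-r}{m_{try}}/\binom p{m_{try}}$ be the probability that none of $r$ given features is a candidate. The decay of $b(r)$ is governed by

$$\theta=\max_{1\le r\le s}\theta_r,\qquad \theta_r=q_r+(1-q_r)\,4^{-1/r}.\tag{5}$$

The number $\theta_r$ describes paths on which $r$ features lag behind the others and share their cuts evenly. A factor of the form $\theta_1$ appears for centered forests in [3].

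If the root draws only noise features, one level is wasted and the expected deficit becomes $b(d-1)$ instead of $b(d)$. This suggests that the standard deviation of $B$ is as large as its mean.

## 4. Asymptotic results

### 4.1 Standard error and Central Limit Theorem

We use the following assumptions.

- **(A1)** The errors are bounded.
- **(A2)** $a_n/n\to\rho\in(0,1)$ and $m_{try}\le\min(p/3,\,p-s)$.
- **(A3)** $s\ge3$ and $m_l=w_lf_l$ for $l\le s$, where $w_l\neq0$, $f_l\in C^3[0,1]$ and $f_l'>0$ on $[0,1]$.
- **(A4)** On each theoretical interval $J$, the function $G_l(J,\cdot)$ has a unique maximizer, and its second derivative there is negative.
- **(A5)** $d=\lceil\kappa\log_2n\rceil$ with $0<\kappa<1/(1-\log_2\theta)$.

Assumption (A2) allows $a_n=\lfloor0.632\,n\rfloor$ and $m_{try}=\lfloor p/3\rfloor$. Assumption (A4) holds automatically on intervals with $\max_Jf_l'<2\min_Jf_l'$, so it concerns only finitely many intervals. Assumption (A5) says that the number $2^d$ of leaves is polynomially smaller than $n\,b(d)$. Since $\theta\ge\theta_1\ge3/4$, every $\kappa\le0.7$ is allowed. Put

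$$b_n=b(d),\qquad \beta=-\kappa\log_2\theta,\qquad \delta=(1-\kappa-\beta)/5>0.$$

From $\beta\le0.416\,\kappa$ and $\kappa+\beta<1$ we get $\beta<0.3$.

Theorems 4.1–4.3 hold for all $w=(w_1,\dots,w_s)$ outside a Lebesgue null set that depends only on $f_1,\dots,f_s$. We call such $w$ *generic*; the precise condition is the bound in Lemma B.7. If all $f_l(x)=x$, it suffices that no ratio $|w_l/w_{l'}|$ with $l\ne l'$ is an integer power of two.

**Theorem 4.1.** *Assume (A1)–(A5) and let $w$ be generic. There are constants $c,C>0$ and $\tau\in(2,3]$ such that, for large $n$,*

$$c\,n^{-\beta}\le b_n\le C\,n^{-\beta}\log^{s^2}n$$

*and, with probability at least $1-Cn^{-5}$,*

$$\big|I^{OOB}_{n,\infty}(j)-I(j)+b_n\big|\le C\,b_n\,n^{-\delta}\log^8n,\tag{6}$$

$$\operatorname{Var}(I_1\mid\mathcal D_n)\ge c\,b_n^2,\qquad \mathbb E\big[|I_1-I(j)|^\tau\mid\mathcal D_n\big]\le C\,b_n^\tau.\tag{7}$$

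Since $\operatorname{Cov}(I_1,I_2)=\operatorname{Var}(I^{OOB}_{n,\infty}(j))$, the correlation between two trees is at most $n^{-2\delta+o(1)}$. This confirms the observation in [5], although the trees share a fixed fraction of their data. Moreover, the variance of the RFPIM is at least $cb_n^2/M$. A variance of order $1/n$ therefore requires at least of order $n^{1-2\beta}$ trees.

**Theorem 4.2.** *Assume (A1)–(A5) and let $w$ be generic.*

*(i) If $M\to\infty$ and $M\le n^\delta$, then*

$$\frac{I^{OOB}_{n,M}(j)-\big(I(j)-b_n\big)}{S_n/\sqrt M}\xrightarrow{d}\mathcal N(0,1),$$

*and $c\le S_n/b_n\le C$ with probability tending to one. The centering may be replaced by $\mathbb E[I^{OOB}_{n,M}(j)]$. With the centering $I^{OOB}_{n,\infty}(j)$, no upper bound on $M$ is needed.*

*(ii) If $M$ is fixed, no deterministic centering and scaling of $I^{OOB}_{n,M}(j)$ converges to $\mathcal N(0,1)$.*

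### 4.2 Subsampling intervals

The method of [12] draws $N$ subsamples of size $n^*=\lfloor n^\alpha\rfloor$, where $\alpha\in(0,1)$ and typically $\alpha=1/2$. A new forest of $M$ trees on subsample $i$ gives the RFPIM $I_i^*$. We tune these forests by (A2) and (A5) with $n^*$ in place of $n$. The number $N$ is arbitrary. The subsampling and jackknife variance estimators are

$$\widehat v=\frac{n^*}{nN}\sum_{i=1}^N\big(I_i^*-\bar I^*\big)^2\qquad\text{and}\qquad\widehat v=\frac{n^*}{(n-n^*)N}\sum_{i=1}^N\big(I_i^*-I^{OOB}_{n,M}(j)\big)^2 .$$

For a fixed $z>0$, let $\mathcal I_n$ be the interval $I^{OOB}_{n,M}(j)\pm z\sqrt{\widehat v}$.

**Theorem 4.3.** *Assume (A1)–(A5) and let $w$ be generic. For both estimators:*

*(i) If $M\to\infty$, at any speed, then $\mathbb P(I(j)\in\mathcal I_n)\to0$.*

*(ii) If $M=O(n^\mu)$ for some $\mu<(1-\alpha)(1-2\beta)$, then $\widehat v/\operatorname{Var}(I^{OOB}_{n,M}(j))\to0$ in probability. If also $M\to\infty$, then $\mathbb P(t_n\in\mathcal I_n)\to0$ for every sequence $t_n$ of functions of $\mathcal D_n$.*

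Part (ii) includes the targets $\mathbb E[I^{OOB}_{n,M}(j)]$ and $I^{OOB}_{n,\infty}(j)$. So the failure is not only a matter of bias.

### 4.3 A non-normal limit for arbitrarily many trees

When two features are equally strong, the data decide between them, and adding trees does not average this out.

**Theorem 4.4.** *Let $\widetilde m(\mathbf x)=\mathbb 1\{x^{(1)}>1/2\}+\mathbb 1\{x^{(2)}>1/2\}$. Assume (A1), (A2), $m_{try}\ge2$ and $d=\lceil\kappa\log_2n\rceil$ with $0<\kappa\le1/2$. Put $\widetilde b_n=q_1^d/2$. If $M\widetilde b_n\to\infty$, then*

$$\frac{I(1)-I^{OOB}_{n,M}(1)}{\widetilde b_n}\xrightarrow{d}1+\frac{m_{try}-1}{p-m_{try}}\;\Phi\Big(\sqrt{\tfrac{\rho}{1-\rho}}\,Z\Big),$$

*where $Z\sim\mathcal N(0,1)$ has distribution function $\Phi$. Moreover, $\mathbb P(t_n\in\mathcal I_n)\to0$ for every deterministic sequence $t_n$.*

The condition on $M$ holds whenever $M\ge n^{0.3}$. The limit is uniform for $\rho=1/2$ and has a U-shaped density for $\rho=0.632$. The variable $\Phi(\sqrt{\rho/(1-\rho)}Z)$ is the limit of a subagged indicator found by Bühlmann and Yu [7].

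This model is additive and bounded, and it satisfies the sufficient impurity decrease condition of [9, 15] with constant $1/2$. The depth prescribed in [9] is then $\kappa=1/2$. Hence the theorem of [9] does not extend to forests with proportional subsamples and feature subsampling, under any deterministic centering and scaling.

## 5. Numerical values of the exponents

The table evaluates (5); no simulation is involved. The first row has the dimensions of the first simulation model in [9].

| $p$ | $s$ | $m_{try}$ | $\theta$ | bound on $\kappa$ | $\beta$ at $\kappa=0.7$ | $1-2\beta$ |
|---|---|---|---|---|---|---|
| 10 | 5 | 3 | 0.778 | 0.734 | 0.253 | 0.49 |
| 30 | 10 | 10 | 0.871 | 0.834 | 0.139 | 0.72 |
| 100 | 5 | 10 | 0.925 | 0.899 | 0.079 | 0.84 |

The results are asymptotic. For $n=2500$, the first row gives $n^{1-2\beta}\approx47$. The Monte Carlo effect therefore need not be visible in simulations of that size with 500 trees.

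## 6. Discussion

For the forests studied here, the tree-wise standard error is valid when $1\ll M\le n^\delta$. Since $\delta<(1-2\beta)/2$, the subsampling standard error with $n^*=\lfloor\sqrt n\rfloor$ fails throughout this range. This does not contradict [22], whose objection concerns adding trees to a fixed data set. Neither interval covers $I(j)$, but $S_n$ measures the order of the bias. By Theorems 4.1 and 4.2, the interval $[I^{OOB}_{n,M}(j),\,I^{OOB}_{n,M}(j)+z_nS_n]$ covers $I(j)$ with probability tending to one whenever $M\to\infty$ and $z_n\to\infty$.

Several cases remain open. As in [9], our trees are stopped at a given depth, so fully grown trees are not covered. Assumption (A3) excludes components with a vanishing derivative. For generic models and $M$ much larger than $n^\delta$, we have not determined the limit law around a deterministic center.

## Appendix A: Reduction to the deficit

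Throughout, $n$ is large. The constants $c,C>0$ may change from line to line and depend only on the model and the tuning constants. Put $\lambda_n=\log(n)/n$ and $\nu=\widehat P-P$, where $P$ is the law of one observation. In this appendix, the components are as in (A3) or as in Theorem 4.4.

Call a subsample *good* if

$$|\nu(\psi\mathbb 1_A)|\le C_0\big(\sqrt{|A|\lambda_n}+\lambda_n\big)\quad\text{for all rectangles }A\text{ and }\psi\in\{1,\varepsilon\}.$$

For large $C_0$ this has probability at least $1-n^{-10}$. Indeed, Bernstein's inequality and a union bound handle the rectangles with corners on the grid of mesh $1/n$. Any other rectangle differs from one of these by a subset of $2p$ grid slabs of width $1/n$, and each slab has $\widehat P$-mass $O(\lambda_n)$.

**Lemma A.1.** *For a good subsample and all $A$, $l$, $u$ and $\psi\in\{1,\varepsilon\}$,*

$$\big|\nu\big(\psi\,(m_l-\mu_l(J_l(A)))\mathbb 1_A\big)\big|\le C\big(\sqrt{|A|V_l(A)\lambda_n}+\lambda_n\big),\tag{8}$$

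$$\sqrt{|A|}\,|\widehat\mu_A-\mu_A|\le C\sqrt{\lambda_n},\tag{9}$$

$$\Big|\sqrt{\widehat\Delta(A,l,u)}-\sqrt{|A|G_l(J_l(A),u)}\Big|\le C\sqrt{\lambda_n}.\tag{10}$$

*Proof.* Let $J=J_l(A)$. In the smooth case, write

$$m_l(x)-\mu_l(J)=m_l(\min J)-\mu_l(J)+\int_Jm_l'(y)\mathbb 1\{x>y\}\,dy$$

and use $V_l(J)\asymp|J|^2$. In the step case, let $v$ be the fraction of $J$ above $1/2$. The centered function equals $1-v$ on a rectangle of volume $v|A|$ and $-v$ on the rest of $A$, while $V_l(J)=v(1-v)$. Both cases give (8).

We have $\widehat P(A)(\widehat\mu_A-\mu_A)=\nu((Y-\mu_A)\mathbb 1_A)$. If $|A|\ge C\lambda_n$, then $\widehat P(A)\ge|A|/2$ and (9) follows. Otherwise (9) holds because $Y$ is bounded.

The function $xy/\sqrt{x^2+y^2}$ is $1$-Lipschitz in each of $x,y\ge0$ and is at most $\min(x,y)$. Apply it to the square roots of the masses of $A_L$ and $A_R$. Then $|\sqrt{\widehat P(A)}-\sqrt{|A|}|\le C\sqrt{\lambda_n}$, valid for all rectangles, and (9) give (10). ∎

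Let $G^*$ be the largest value of $G_l(J_l(A))$ among the candidates in a cell $A$. By (10), there is $C_1$ such that, for $0<\eta\le1/2$, the cut $(l,u)$ made by the tree satisfies

$$G_l(J_l(A),u)\ge(1-\eta^2)\,G^*\qquad\text{whenever }|A|\,G^*\ge C_1\lambda_n\eta^{-4}.\tag{11}$$

We call a cut satisfying the first inequality *$\eta$-optimal*.

**Lemma A.2.** *With probability at least $1-3n^{-10}$, the subsample of the first tree is good and*

$$|I(j)-I_1-B|\le C\Big(\sqrt{2^d\lambda_n\textstyle\sum_{l\le s}B^{(l)}}+2^d\lambda_n+\sqrt{\lambda_n}\Big).$$

*Proof.* Condition on the subsample, the tree and the permutation. The OOB observations are still i.i.d., and each enters at most two bounded summands of $I_1$. By McDiarmid's inequality, $I_1$ is within $C\sqrt{\lambda_n}$ of its conditional mean with probability at least $1-n^{-10}$.

The permutation has at least $k$ fixed points with probability at most $1/k!$. Take $k=\lceil\sqrt n\rceil$. Outside this event, (3) shows that the conditional mean is within $C/\sqrt n$ of

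$$I(j)-B+2\sum_Ag_A|A|(\widehat\mu_A-\mu_A),$$

where $g_A$ is the mean of $g$ on the leaf $A$.

By (9), $|A|(\widehat\mu_A-\mu_A)=\nu((Y-\mu_A)\mathbb 1_A)+O(\lambda_n)$. Moreover,

$$\sum_Ag_A\,\nu\big((Y-\mu_A)\mathbb 1_A\big)=\nu(g\varepsilon)-\sum_A\nu\big(\varepsilon(g-g_A)\mathbb 1_A\big)+\sum_Ag_A\,\nu\big((\widetilde m-\mu_A)\mathbb 1_A\big).$$

Apply (8) to each term, and then the Cauchy–Schwarz inequality over the at most $2^d$ leaves. ∎

**The empirical path.** Fix a good subsample. We write $\mathbb P^*,\mathbb E^*,\operatorname{Var}^*$ for probability, expectation and variance given this subsample. Let $B_r(A)$ be the deficit of a tree of depth $r\le d$ grown in the rectangle $A$.

Let $\xi=(\xi_{l,k})$ be independent uniform variables on $[0,1]$. They define a path $A=A_0\supset A_1\supset\dots\supset A_r$ through this tree. At its $(k+1)$-th cut along feature $l$, at position $u$, the path goes left if and only if $\xi_{l,k}\le u$. Given the tree, it reaches a cell $A'$ with probability $|A'|/|A|$. Hence

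$$\mathbb E^*[B_r(A)]=2|A|\,\mathbb E^*[V_j(A_r)],\qquad\mathbb E^*\big[|A|/|A_r|\big]\le2^r.\tag{12}$$

The candidate sets met along the path are i.i.d. and independent of $\xi$.

## Appendix B: Proofs of Theorems 4.1–4.3

We first study an idealized process. For an increasingly sorted $x\in\mathbb R^s$, let $\Psi_i(x)$ result from adding one to $x_i$ and sorting again. Let $\Psi_0(x)=x$. The *rank chain* $K(k)$ applies $\Psi_i$ with probability $p_i=q_{i-1}-q_i$ for $1\le i\le s$, and $\Psi_0$ with probability $p_0=q_s$. Put

$$U_r(x)=\mathbb E\Big[\sum_i4^{-K_i(r)}\,\Big|\,K(0)=x\Big],\qquad R(r)=U_r(0).$$

The maps $\Psi_i$ preserve the coordinatewise order and commute with adding a constant $y$ to all coordinates. So $U_r(x)$ is nonincreasing in $x$ and in $r$. Since $p_i\le1-q_1$ for $i\ge1$, conditioning on the last step gives the second relation in

$$U_r(x+y)=4^{-y}U_r(x),\qquad U_{r+1}(x)\ge\theta_1U_r(x).\tag{13}$$

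**Lemma B.1.** *For $r\ge1$, we have $\theta^r\le R(r)\le Cr^{s^2}\theta^r$.*

*Proof.* Put $F_i(x)=4^{-(x_1+\dots+x_i)/i}\le4^{-x_1}$. The sum $x_1+\dots+x_i$ grows by at most one per step, and only under $\Psi_1,\dots,\Psi_i$. So one step multiplies $F_i$ by at least $\theta_i$ in expectation. This gives the lower bound.

For integer $x$, the factor is exactly $\theta_i$ if $i=s$ or $x_{i+1}>x_i$. Otherwise $x_{i+1}=x_i$, and

$$F_i=F_{i-1}^{(i-1)/(2i)}F_{i+1}^{(i+1)/(2i)},$$

where the first factor is absent for $i=1$. With $F=\sum_ir^{si}F_i$, this implies $r^{si}F_i\le r^{-s/i}F\le F/r$. Since no $F_i$ ever increases, one step multiplies $F$ by at most $\theta+s/r$ in expectation. Thus $R(r)\le s(\theta+s/r)^rF(0)\le Cr^{s^2}\theta^r$. ∎

**Lemma B.2.** *There is $\omega<1$ such that, for $K(0)=0$ and $k\le d$,*

$$\mathbb E\big[2^{-\sum_iK_i(k)}\,U_{d-k}(K(k))^2\big]\le\omega^kR(d)^2 .$$

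*Proof.* In state $x$ with $r$ steps left, put $y_i=U_{r-1}(\Psi_i(x))/U_r(x)$. Then $\sum_ip_iy_i=1$ and $y_i\le y_0\le1/\theta_1$. In expectation, one step multiplies the variable in the lemma by

$$q_sy_0^2+\tfrac12\sum_{i\ge1}p_iy_i^2\le q_sy_0^2+\tfrac12y_0(1-q_sy_0)\le\frac{\theta_1+q_s}{2\theta_1^2}=:\omega.$$

Let $v=m_{try}/p\le1/3$. Then $\theta_1=1-3v/4$, and $q_s\le(1-v)^3$ because $s\ge3$. Hence

$$2\theta_1^2-\theta_1-q_s\ge\tfrac34v-\tfrac{15}8v^2+v^3>0.\qquad∎$$

The next lemma shows that no way of breaking ties can favor one feature by more than a constant factor.

**Lemma B.3.** *Let the informative features have integer heights $L_l(k)$. In each step a candidate set is drawn, and one of its lowest informative features, if there is any, is raised by one. Ties are broken by any rule that does not use future draws. If $j$ starts lowest and $x$ is the sorted initial vector, then $\mathbb E[4^{-L_j(r)}]\ge U_r(x)/(4s)$.*

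*Proof.* Under every rule, the sorted heights form a rank chain. Condition on the past and on the height at which the next raise occurs. A marked feature at this height is raised with at least the probability that it is the only candidate there, and at most the probability that it is a candidate. These bounds depend only on the sorted vector and the height. They are attained if the feature loses all ties or wins all ties, respectively.

Two processes with the same sorted start, each with one marked feature, can therefore be coupled so that their sorted vectors agree. When the marked heights are equal, we decide their moves by a common uniform variable. Marked heights cannot cross without meeting. So a marked feature that wins all ties and starts at least as high as the other stays at least as high. One that loses all ties and starts at most as high stays at most as high.

By the first comparison, we may assume that $j$ wins all ties. Lower its height by one at all times. This gives a process $L'$ of the same kind in which $j$ starts lowest and loses all ties. By the second comparison, $\mathbb E[4^{-L_j'(r)}]\ge\mathbb E[4^{-L_l'(r)}]$ for all $l$. Hence $4\,\mathbb E[4^{-L_j(r)}]=\mathbb E[4^{-L'_j(r)}]\ge U_r(x)/s$. ∎

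We now turn to the actual components. For intervals $J,J'$ define the *height* and the distance

$$H_l(J)=-\log_2\int_J|m_l'|,\qquad e(J,J')=\big|\log(|J|/|J'|)\big|+|\min J-\min J'|.$$

The height increases when $J$ shrinks, and $2^{-H_l(J)}\asymp|J|$.

**Lemma B.4.** *Let $l\le s$ and $0\le\eta\le1/2$.*

*(i) Both $16G_l(J)$ and $12V_l(J)$ equal $4^{-H_l(J)}\exp(O(|J|))$. Their logarithms are Lipschitz with respect to $e$.*

*(ii) If $G_l(J,u)\ge(1-\eta^2)G_l(J)$, then $c\le u\le1-c$, and both parts of $J$ have height $H_l(J)+1+O(\eta+|J|)$.*

*(iii) Let $J$ be theoretical, $e=e(J,J')\le1$ and $G_l(J',u)\ge(1-\eta^2)G_l(J')$. Then $|u-u_l(J)|\le C(\eta+|J|e)$. Corresponding parts of $J$ and $J'$ have distance at most $(1+C|J|)e+C\eta$.*

*Proof.* For $J=[a,a+h]$ put $\varphi_J(v)=m_l'(a+hv)/m_l'(a)$ on $[0,1]$. By (A3),

$$c\le\varphi_J\le C,\qquad\|\varphi_J-1\|_{C^2}\le Ch,\qquad\|\varphi_J-\varphi_{J'}\|_{C^1}\le C\max(|J|,|J'|)\,e(J,J').$$

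Integration by parts gives $G_l(J,u)=h^2m_l'(a)^2\,\Gamma_J(u)$, where

$$\Gamma_J(u)=u(1-u)\Big(\int_0^1v\big[u\varphi_J(uv)+(1-u)\varphi_J(1-(1-u)v)\big]dv\Big)^2 .$$

Also $V_l(J)=h^2m_l'(a)^2\operatorname{Var}(\int_0^W\varphi_J)$ for uniform $W$. This gives (i).

Since $\Gamma_J(u)\asymp u(1-u)$, every $u$ as in (ii) lies in $[c,1-c]$. In particular, theoretical intervals shrink geometrically.

The function $\Gamma_J$ is within $Ch$ of $u(1-u)/4$ in $C^2$, so it is uniformly strongly concave for short $J$. Together with (A4) for the finitely many longer theoretical intervals, this gives

$$\Gamma_J(u_l(J))-\Gamma_J(u)\ge c\,(u-u_l(J))^2$$

for all theoretical $J$. In (iii), we have $\|\Gamma_J-\Gamma_{J'}\|_{C^1}\le Che$. So the left side is at most $C\eta^2+Che\,|u-u_l(J)|$, which bounds $|u-u_l(J)|$ as claimed. The bound for the parts follows from this, from $u\in[c,1-c]$ and from $\big||J|-|J'|\big|\le Che$.

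The same argument with reference function $u(1-u)/4$ gives $|u-1/2|\le C(\eta+h)$ in (ii). This yields the heights of the parts. ∎

The remark on (A4) in Section 4 follows in a similar way. Take $w_l=1$. Then

$$\partial_uG_l(J,u)=-\big(\mu_l(J_R)-\mu_l(J_L)\big)\big(2f_l(a+hu)-\mu_l(J_L)-\mu_l(J_R)\big),$$

and the last factor has derivative at least $h(2\min_Jf_l'-\max_Jf_l')$.

Let $H(A)$ be the sorted vector of the heights $H_l(J_l(A))$, $l\le s$. Put $\lambda_n'=\log^6(n)/n$ and $T(A)=\log_4(|A|/\lambda_n')$. Features higher than $T(A)$ may be too weak to be detected in $A$. Below, $x\wedge T$ is the coordinatewise minimum.

**Lemma B.5.** *Fix a good subsample and $\xi$. The candidate sets along the empirical path define a rank chain with $K(0)=H(A)$ such that*

$$H(A_k)\ge K(k)\wedge T(A_k)-C\qquad\text{for all }k\le r.\tag{14}$$

*Consequently,*

$$\mathbb E^*[V_j(A_r)\mid\xi]\le C\,U_r(H(A))+C\lambda_n'\,\mathbb E^*\big[|A_r|^{-1}\mid\xi\big],\tag{15}$$

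$$\mathbb E^*[B_r(A)]\le C|A|\,U_r(H(A))+C\,2^r\lambda_n'.\tag{16}$$

*Proof.* In the cell $A_k$, order the informative features by height and then by index. Let $l$ be the lowest informative candidate and $i$ its rank, with $i=0$ if there is none. Given the past, $i$ has law $(p_i)$. Put $K(k+1)=\Psi_i(K(k))$. We abbreviate $J_l=J_l(A_k)$ and $H_l=H_l(J_l)$.

Suppose that $i\ge1$ and $H_l\le T(A_k)$. Then $|A_k|G_l(J_l)\ge c\lambda_n'$. By (11), the cut is $\eta$-optimal with $\eta=1/\log n$. Let $l'$ be its feature. Lemma B.4(i) gives

$$H_l\le H_{l'}\le H_l+C(\eta+|J_l|+|J_{l'}|),$$

and hence $|J_l|\le C|J_{l'}|$. Exchange the roles of $l$ and $l'$, and use Lemma B.4(ii) and the fact that sorting is a contraction in the maximum norm. This yields

$$H(A_{k+1})\ge\Psi_i(H(A_k))-\epsilon_k,\qquad\epsilon_k=C(\eta+|J_{l'}|).$$

In all other cases put $\epsilon_k=0$. Then $H(A_{k+1})\ge H(A_k)\ge\Psi_i(H(A_k))\wedge T(A_k)$.

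Each cut of the first kind shortens $J_{l'}$ by a factor of at most $1-c$, and $d\eta\le C$. So $\sum_k\epsilon_k\le C$. Now (14) follows by induction, because $T(A_k)$ is nonincreasing and $\Psi_i(x\wedge T)\ge\Psi_i(x)\wedge T$.

By (14), $V_j(A_r)\le C(4^{-K_1(r)}+\lambda_n'/|A_r|)$. This gives (15), and (12) gives (16). ∎

We drive the theoretical path by the same candidate sets and the same $\xi$. Let $J_{l,k}$ be its interval for feature $l$ after $k$ cuts along $l$. It depends only on $\xi$. Put $\chi_l(k)=-\log_4G_l(J_{l,k})$.

**Lemma B.6.** *For all $\xi$ and $r$, we have $cR(r)\le\mathbb E[V_j(J_j(r))\mid\xi]\le CR(r)$. In particular, $b(r)\asymp R(r)$.*

*Proof.* The upper bound is the proof of Lemma B.5 with $\eta=0$ and $T=\infty$.

By Lemma B.4, $\chi_l(k+1)-\chi_l(k)=1+O((1-c)^k)$. So $\chi_l(k)-k$ converges, uniformly in $\xi$, to a bounded limit $\phi_l$. Choose $y\in[0,1]$ such that all $\phi_l+y$ have distance at least $1/(2s)$ from the integers. There is $k_0$, not depending on $\xi$, such that

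$$\lfloor\chi_l(k)+y\rfloor=k+\lfloor\phi_l+y\rfloor\qquad\text{for all }k\ge k_0 .$$

By (A2), each informative feature is the only informative candidate with positive probability. So, with probability at least $c$, a fixed number $k_1$ of initial steps cuts feature $j$ exactly $k_0$ times and every other informative feature $k_0+k_2$ times. Here $k_2$ is a constant large enough to make $j$ lowest.

From then on, the integers $\lfloor\chi_l+y\rfloor$ evolve as in Lemma B.3, from a start bounded by $C$. This gives the lower bound $cR(r-k_1)\ge cR(r)$ for $r\ge k_1$. For $r<k_1$ it is trivial. ∎

**Lemma B.7.** *For almost every $w$ there is $C$ such that, for all $r\ge1$ and $0<\epsilon<1/2$,*

$$\mathbb P\big(|\chi_l(k)-\chi_{l'}(k')|\le\epsilon\text{ for some }l\ne l'\text{ and }k,k'\le r\big)\le Cr^4\epsilon\log^2(1/\epsilon).$$

*Proof.* Fix $l\neq l'$. The theoretical intervals do not depend on $w$. So $\chi_l(k)-\chi_{l'}(k')=Z_{k,k'}-y$, where $y=\log_2|w_l/w_{l'}|$ and $Z_{k,k'}$ does not depend on $w$. By Fubini's theorem, the function

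$$y\mapsto\sum_{k,k'\ge0}\ \sum_{i\ge1}\frac{2^i\,\mathbb P(|Z_{k,k'}-y|\le2^{-i})}{(k+1)^2(k'+1)^2\,i^2}$$

is integrable over $\mathbb R$. It is therefore finite for almost every $y$, and its finiteness implies the claim. If $f_l(x)=f_{l'}(x)=x$, then $Z_{k,k'}=k-k'$, and the sum is finite for all $y\notin\mathbb Z$. ∎

From now on, $w$ satisfies Lemma B.7. Put $\eta=n^{-\delta}$ and $\lambda=\lambda_n\eta^{-4}$, so that $\lambda\ge\lambda_n'$. By Lemma B.1 and the definition of $\delta$,

$$R(d)\ge c\,n^{-\beta},\qquad 2^d\lambda\le C\,R(d)\,\eta\log n.\tag{17}$$

**Lemma B.8.** *Fix a good subsample. If all informative sides of $A$ equal $[0,1]$ and $r\le d$, then*

$$\big|\mathbb E^*[B_r(A)]-|A|\,b(r)\big|\le C|A|\,R(r)\,\eta\log^8n+C\,2^r\lambda.$$

*Proof.* Put $\epsilon=\eta\log^2n$. Call $\xi$ *regular* if

$$|\xi_{l,k}-u_l(J_{l,k})|>\epsilon\quad\text{and}\quad|\chi_l(k)-\chi_{l'}(k')|>\epsilon$$

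for all informative $l\ne l'$ and all $k,k'\le d$. By Lemma B.7, $\xi$ is irregular with probability at most $C\eta\log^8n$. By (12), (15) and Lemma B.6, irregular $\xi$ contribute at most the claimed bound to each of $\mathbb E^*[B_r(A)]$ and $|A|\,b(r)$.

Now let $\xi$ be regular. Put

$$z_l(k)=|A_k|\max\big(|J_l(A_k)|,|J_l(k)|\big)^2,$$

which is nonincreasing in $k$. For a large constant $C_2$, we construct a growing set $\mathcal U$ of informative features, initially empty, with two properties:

(a) Every $l\in\mathcal U$ has $z_l\le C_2^{|\mathcal U|}\lambda$.

(b) Every informative $l\notin\mathcal U$ has been cut at the same steps on both paths. The empirical cuts were $\eta$-optimal, and both paths took the same sides.

Theoretical intervals shrink geometrically. So (b) and Lemma B.4(iii) imply $e(J_l(k),J_l(A_k))\le Cd\eta$ for $l\notin\mathcal U$.

Consider one step. Suppose that some informative candidate $l\notin\mathcal U$ has $z_l>C_2^{|\mathcal U|+1}\lambda$. For large $C_2$, (11) shows that the empirical cut is $\eta$-optimal. On both paths, $G_l$ is more than twice the gain of any feature in $\mathcal U$. So both paths cut an informative feature outside $\mathcal U$. For such features, the logarithms of the gains differ between the paths by $O(d\eta)=o(\epsilon)$, and so do the cut positions. By regularity, both paths cut the same feature and take the same side. We leave $\mathcal U$ unchanged.

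If there is no such candidate, add all informative candidates to $\mathcal U$. In both cases (a) and (b) persist.

After $r$ steps, property (b) applies if $j\notin\mathcal U$ and property (a) applies otherwise. With Lemma B.4(i), this gives

$$\big|V_j(A_r)-V_j(J_j(r))\big|\le Cd\eta\,V_j(J_j(r))+C\lambda/|A_r| .$$

Take expectations and use (12) and Lemma B.6. ∎

**Lemma B.9.** *There is $\tau\in(2,3]$ such that, for every good subsample, $\operatorname{Var}^*(B)\ge cR(d)^2$ and $\mathbb E^*[B^\tau]\le CR(d)^\tau$.*

*Proof. Lower bound.* Fix a multiple $k$ of $s$. Consider two events for the first $k$ levels:

- $E_1$: all nodes draw only noise features.
- $E_2$: at each node of level $i$, the only informative candidate is the feature congruent to $i$ modulo $s$.

By (A2), both probabilities are bounded below by a positive constant depending on $k$.

On $E_1$, Lemma B.8 applies to all cells of level $k$. By Lemma B.6 and (17), the conditional mean of $B$ given the first $k$ levels is at least $cR(d-k)$.

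On $E_2$, induction with (11) and Lemma B.4(ii) shows that all cuts in these levels are $\eta$-optimal for large $n$. So all heights on level $k$ are at least $k/s-C$. By (16) and (17), the conditional mean is at most $(C4^{-k/s}+o(1))R(d-k)$.

The constants in these two bounds do not depend on $k$. For a large fixed $k$, the two conditional means therefore differ by at least $cR(d)$. This proves the variance bound.

*Upper bound.* Reveal the candidate sets node by node, one level after another. This writes $B-\mathbb E^*[B]$ as a sum of martingale differences. For a cell $A$ on level $k<d$, the difference is

$$D_A=\sum_{\text{children }A'}\mathbb E^*[B_{d-k-1}(A')]-\mathbb E^*[B_{d-k}(A)],$$

where the expectations are taken for fixed cells. Put $Y_k=R(d)^{-2}\sum D_A^2$, summing over level $k$. By (13) and (16),

$$|D_A|\le C|A|\,U_{d-k}(H(A))+C\,2^{d-k}\lambda_n'.\tag{18}$$

Summing (18) over the level and using (13) and (17) gives $Y_k\le C\theta_1^{-2k}$. To bound $\mathbb E^*[Y_k]$, we distinguish small and large cells.

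First consider cells with $|A|\le n^{-0.32}$. We always have $|D_A|\le C|A|$ and $\mathbb E^*\sum|D_A|\le2\,\mathbb E^*[B]\le CR(d)$. Since $\beta<0.3$, these cells contribute at most

$$Cn^{-0.32}/R(d)\le Cn^{-0.02}\le C\,2^{-0.02k}.$$

Next suppose that the empirical path from the root has $|A_k|>n^{-0.32}$. All heights are then at most $0.32\log_2n+C$, whereas $T(A_k)\ge0.33\log_2n$. So the cap in (14) is inactive, and $H(A_k)\ge K(k)-C$. After changing $C$, we may take $K(0)=0$. In particular,

$$|A_k|\le\prod_{l\le s}|J_l(A_k)|\le C\,2^{-\sum_iK_i(k)}.$$

By Lemma B.2,

$$\mathbb E^*\sum_{|A|>n^{-0.32}}|A|^2U_{d-k}(H(A))^2=\mathbb E^*\big[|A_k|\,U_{d-k}(H(A_k))^2;\ |A_k|>n^{-0.32}\big]\le C\omega^kR(d)^2 .$$

The last term of (18) contributes at most $C2^{-k}$ to $Y_k$, by (17).

Altogether, $\mathbb E^*[Y_k]\le C\omega_1^k$ for some $\omega_1<1$. Hence $\mathbb E^*[Y_k^{\tau/2}]\le C(\theta_1^{2-\tau}\omega_1)^k$, which decays geometrically for $\tau>2$ close to $2$. The inequalities of Burkholder and Minkowski give

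$$\|B-\mathbb E^*[B]\|_\tau^2\le C\,R(d)^2\sum_k\|Y_k\|_{\tau/2}\le C\,R(d)^2 .\qquad∎$$

### Proof of Theorem 4.1

The bounds on $b_n$ follow from Lemmas B.1 and B.6.

By Markov's inequality, with probability at least $1-3n^{-5}$ the data are such that the exceptional event of Lemma A.2 has conditional probability at most $n^{-5}$. Fix such data. The variables $I_1$ and $B$ are bounded, so the exceptional event is negligible in what follows.

Lemma B.9 holds for every informative feature. Together with Lemma A.2, it gives, conditionally on $\mathcal D_n$,

$$\|I(j)-I_1-B\|_\tau\le C\big(\sqrt{2^d\lambda_nb_n}+2^d\lambda_n+\sqrt{\lambda_n}\big)\le C\,b_n\,n^{-2\delta}.\tag{19}$$

The last step uses $1-2\beta\ge1-\kappa-\beta=5\delta$.

Now (6) follows from (17), (19) and Lemma B.8 with $A=[0,1]^p$. Both parts of (7) follow from (19) and Lemma B.9, since $\operatorname{Var}(B\mid\mathcal D_n)\ge\mathbb E[\operatorname{Var}^*(B)\mid\mathcal D_n]$. ∎

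### Proof of Theorem 4.2

(i) Given data satisfying (7), the standardized $I_t$ are i.i.d. with uniformly bounded moments of order $\tau>2$. Lyapunov's theorem gives conditional asymptotic normality around $I^{OOB}_{n,\infty}(j)$. The law of large numbers for triangular arrays gives $S_n^2/\operatorname{Var}(I_1\mid\mathcal D_n)\to1$ in probability.

By (6), the three centerings differ by $O(b_nn^{-\delta}\log^8n)$. For $M\le n^\delta$, this is $o(b_n/\sqrt M)$.

(ii) By (7), the variables $(I(j)-I^{OOB}_{n,M}(j))/b_n$ are bounded in $L^\tau$ and have variance at least $c/M$. By (19) and $B\ge0$, their negative parts tend to zero in probability. So every subsequential limit is nondegenerate and supported on $[0,\infty)$. By the convergence of types theorem, a normal limit under another normalization would force such a limit to be normal, which is impossible. ∎

### Proof of Theorem 4.3

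By (7) and Jensen's inequality, $\mathbb E[(I^{OOB}_{n,M}(j)-I(j))^2]\le Cb_n^2$. Each subsample is an i.i.d. sample of size $n^*$, so also $\mathbb E[(I_i^*-I(j))^2]\le Cb_{n^*}^2$. The first estimator is at most the second. Hence both satisfy

$$\mathbb E[\widehat v]\le C\,\frac{n^*}{n}\,(b_{n^*}^2+b_n^2)=b_n^2\,n^{-(1-\alpha)(1-2\beta)+o(1)}.\tag{20}$$

(i) By Theorem 4.1, $(I(j)-I^{OOB}_{n,M}(j))/b_n\to1$ in probability. By (20), $\sqrt{\widehat v}=o_P(b_n)$.

(ii) Now (20) gives $\widehat v=o_P(b_n^2/M)$, while the variance of the RFPIM is at least $cb_n^2/M$. If $M\to\infty$, the conditional normal approximation above holds uniformly over intervals, by Pólya's theorem. So for every $\epsilon>0$,

$$\limsup_n\mathbb P\big(|I^{OOB}_{n,M}(j)-t_n|\le\epsilon\,b_n/\sqrt M\big)\le C\epsilon .$$

Let $\epsilon\to0$. ∎

## Appendix C: Proof of Theorem 4.4

Here $G_l(J)=V_l(J)\le1/4$ for $l=1,2$, with the value $1/4$ for $J=[0,1]$. Since $q_1\ge2/3$ and $\kappa\le1/2$, we have $\widetilde b_n\ge cn^{-0.293}$. In particular, $d^22^d\lambda_n+\sqrt{\lambda_n}=o(\widetilde b_n)$. Let $q_{12}=1-2q_1+q_2$ be the probability that both informative features are candidates.

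**Step 1: the mean deficit.** Fix a good subsample and follow the empirical path from the root. Let $y_k$ be the larger, over $l=1,2$, of the probabilities that $l$ is not cut in the first $k$ steps. Put

$$Q=\max_{l\le2,\ k\le d}\mathbb E^*\big[V_l(A_k);\ l\text{ is cut in the first }k\text{ steps}\big].$$

The sequence $V_l(A_k)$ is a supermartingale. By (10), its conditional mean after a cut along $l$ in $A_k$ is at most $C\sqrt{\lambda_n/|A_k|}$. Summing over the time of the first such cut and using (12) and the Cauchy–Schwarz inequality gives

$$Q\le C\sum_{k<d}\sqrt{2^k\lambda_ny_k}.$$

Call the path *exceptional* if, for some $k<d$, either $|A_k|\le64C_1\lambda_n$ or a feature $l$ that has already been cut has $V_l(A_k)>1/8$. By (12) and Markov's inequality, this has probability $\epsilon\le C2^d\lambda_n+16\,dQ$.

On any other path, (11) applies with $\eta=1/2$. So whenever an uncut informative feature is a candidate, an uncut informative feature is cut. Feature 1 then stays uncut in exactly two cases:

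- It is never a candidate.
- For some $i\ge0$, the first $i$ draws contain only noise features. The next contains both informative features, and feature 2 is cut. All later draws miss feature 1.

The same holds with the two features exchanged. Since $q_2<q_1$, we get $y_k\le Cq_1^k+\epsilon$. As $2q_1>1$, this gives

$$dQ\le Cd\sqrt{2^d\lambda_n(\widetilde b_n+\epsilon)}=o(\widetilde b_n+\epsilon).$$

Hence $\epsilon$ and $Q$ are $o(\widetilde b_n)$.

Let $W_i$ be the probability that feature 2 is cut at step $i+1$, given that the first $i$ draws contain only noise features and the next contains both informative ones. Uniformly over good subsamples,

$$\frac{\mathbb E^*[B]}{\widetilde b_n}=1+\frac{q_{12}}{q_1}\sum_{i<d}\Big(\frac{q_2}{q_1}\Big)^iW_i+o(1).\tag{21}$$

**Step 2: noise cuts remove little volume.** This is the end-cut preference of CART [6, 8]. We need it for data-dependent cells.

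Let $A$ be a random rectangle whose first two sides are $[0,1]$, with $|A|\to1$ in probability. Let $l>2$. The indicators of rectangles, and their products with $Y$, form Donsker classes. By asymptotic equicontinuity, for every $\epsilon\in(0,1/2)$,

$$\sup_{\epsilon\le u\le1-\epsilon}a_n\widehat\Delta(A,l,u)\xrightarrow{d}\operatorname{Var}(Y)\sup_{\epsilon\le u\le1-\epsilon}\frac{\mathbb B(u)^2}{u(1-u)},$$

where $\mathbb B$ is a Brownian bridge. The limit is finite for each $\epsilon$. By the law of the iterated logarithm, it tends to infinity almost surely as $\epsilon\to0$.

So, for each fixed $\epsilon$, the best cut along $l$ lies outside $[\epsilon,1-\epsilon]$ with probability tending to one. The volume of the larger child thus tends to one, and the path enters it with probability tending to one. By induction, $|A_i|\to1$ in probability after any fixed number $i$ of noise draws.

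**Step 3: the choice between the two features.** Let $A$ be as in Step 2 and $l\le2$. Put $\varsigma_l=\operatorname{sign}(X^{(l)}-1/2)$. By (10), the best cut position along $l$ tends to $1/2$ in probability.

Near this limit, $\sqrt{\widehat\Delta}$ is a smooth function of the $\widehat P$-integrals of $\mathbb 1_{A_L},\mathbb 1_{A_R},Y\mathbb 1_{A_L}$ and $Y\mathbb 1_{A_R}$. For any random $u\to1/2$, a Taylor expansion and asymptotic equicontinuity give

$$\sqrt{\widehat\Delta(A,l,u)}=\sqrt{|A|\,G_l([0,1],u)}+\nu\big(\varsigma_l\varepsilon+\varsigma_1\varsigma_2/2\big)+o_P(n^{-1/2}).$$

Apply this to the best cut and to $u=1/2$, which maximizes the first term. It follows that

$$\max_u\sqrt{\widehat\Delta(A,2,u)}-\max_u\sqrt{\widehat\Delta(A,1,u)}=\nu(\zeta)+o_P(n^{-1/2}),\qquad\zeta=(\varsigma_2-\varsigma_1)\varepsilon .$$

The variable $\zeta$ has mean zero and variance $2\sigma^2>0$. Noise candidates lose by (10). Hence $W_i-\mathbb 1\{\nu(\zeta)>0\}\to0$ in probability for each fixed $i$.

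We have $q_{12}/(q_1-q_2)=(m_{try}-1)/(p-m_{try})$. So (21) and dominated convergence give

$$\frac{\mathbb E^*[B]}{\widetilde b_n}-1-\frac{m_{try}-1}{p-m_{try}}\,\mathbb 1\{\nu(\zeta)>0\}\to0\quad\text{in }L^1 .\tag{22}$$

**Step 4: averaging over trees.** Put $Z_n=(2\sigma^2n)^{-1/2}\sum_{i\le n}\zeta_i$, so that $Z_n\to Z$ in distribution. Given $\mathcal D_n$, the sum of the $\zeta_i$ over the subsample has mean $(a_n/n)\sum_{i\le n}\zeta_i$ and variance $2\sigma^2n\rho(1-\rho)(1+o_P(1))$.

Such a sum of bounded terms, sampled without replacement, is asymptotically normal when its variance diverges [11]. Hence

$$\mathbb P\big(\nu(\zeta)>0\mid\mathcal D_n\big)=\Phi\Big(\sqrt{\tfrac\rho{1-\rho}}\,Z_n\Big)+o_P(1).$$

By (22), $\mathbb E[B\mid\mathcal D_n]/\widetilde b_n$ has the limit law stated in the theorem.

Since $0\le B\le1/2$ and $\mathbb E[B]\le C\widetilde b_n$, the average of the $M$ deficits differs from $\mathbb E[B\mid\mathcal D_n]$ by $O((\widetilde b_n/M)^{1/2})=o(\widetilde b_n)$ in $L^2$. Also $\mathbb E[B^{(2)}]\le C\widetilde b_n$ by Step 1. So Lemma A.2 shows that this average differs from $I(1)-I^{OOB}_{n,M}(1)$ by $o(\widetilde b_n)$ in $L^2$. This proves the convergence.

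The same bounds give $\mathbb E[(I^{OOB}_{n,M}(1)-I(1))^2]\le C\widetilde b_n^2$. They also apply at sample size $n^*$, since $M\widetilde b_{n^*}\ge M\widetilde b_n\to\infty$. As in (20),

$$\mathbb E[\widehat v]\le C\,(n^*/n)\,\widetilde b_{n^*}^2=o(\widetilde b_n^2).$$

The limit law has no atoms, so $\mathbb P(t_n\in\mathcal I_n)\to0$. ∎
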